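\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Ex}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Mean-Variance Control of Long Platoons with Time-Invariant Coefficients: A Rank Criterion for Uniform Near Optimality of Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the aggregated control of a two-time-scale mean-variance problem when the number $N$ of controlled nodes is large. The environment is a Markov chain generated by $\wdt Q/\e+\wdh Q$, where $\wdt Q$ and $\wdh Q$ are fixed and $\wdt Q$ consists of irreducible blocks with at least two states each. The controls are unconstrained, and the coefficients are time-invariant, with fixed drift and nondegeneracy bounds. We show that the aggregated control is nearly optimal, uniformly in $N$ and in the coefficients, if and only if each cluster's matrix of exit rates to the other clusters has rank at most one. While $\e N$ stays below a constant, the worst-case excess cost has exact order $\e^2$, $\e^2N/\log N$, $\e^2N$, or $\e^2N^2$, and two ranks computed from $\wdh Q$ decide which. We also construct a corrected control from the same reduced differential equations. Its excess cost is $O(\e^2\min\{N,1/\e\})$ for every $\wdh Q$ and every $N$.

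\medskip
\noindent{\bf Key Words.} platoon control, mean-variance control, two-time-scale Markov chain, aggregation, uniform near optimality.
\end{abstract}

\section{Introduction}

A control design for a vehicle platoon should keep working when vehicles are added. For stability, this requirement leads to the notion of string stability \cite{SH}. The present paper imposes the same requirement on near optimality.

Mean-variance optimization began with Markowitz \cite{Mark}. Zhou and Li \cite{ZL} treated the continuous-time problem by linear-quadratic methods, and Zhou and Yin \cite{ZY} solved it for switching diffusions. Yang, Yin, Wang, and Zhang \cite{Platoon,YYWZ} proposed this model for the total length, bandwidth, or fuel consumption of a platoon. Their environment is a Markov chain with $m$ states. It moves at rate $1/\e$ inside each of $l$ clusters and at rate $O(1)$ between clusters. Following the aggregation approach of \cite{SA,YZ}, they replace systems of $m$ differential equations by systems of $l$ equations. They prove that the resulting control is nearly optimal as $\e\to0$, with the platoon held fixed.

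We ask whether this remains true uniformly in the number $N$ of controlled nodes. There is a reason for doubt. A platoon with $N$ nodes can pull its total flow toward a target at a rate of order $N$. Its size therefore creates a third time scale. When $N$ is comparable to $1/\e$, the controller can act on information in the fast state before that state changes, and the aggregated target has discarded this information.

We answer the question for fixed generators, irreducible clusters with at least two states, unconstrained controls, and time-invariant coefficients normalized as in (A2) below. The answer involves two integers. For each cluster, form the matrix of jump rates from its states to the other clusters, and let $\nu_1$ be the largest rank of these matrices. For each cluster, also form the matrix of limit rates from its successors to the clusters at distance two, and let $\nu_2$ be the largest rank of those. For $2\le N\le c_*/\e$, where $c_*>0$ is a constant, the worst-case excess cost of the aggregated control is as follows.
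\begin{center}
\begin{tabular}{cll}
\hline
Type & Condition & Exact order\\
\hline
I & $\nu_1\le1,\ \nu_2=0$ & $\e^2$\\
II & $\nu_1\le1,\ \nu_2=1$ & $\e^2N/\log N$\\
III & $\nu_1\le1,\ \nu_2\ge2$ & $\e^2N$\\
IV & $\nu_1\ge2$ & $\e^2N^2$\\
\hline
\end{tabular}
\end{center}
For types I, III, and IV, the orders hold for all $N\ge2$ once $N$ is replaced by $\min\{N,1/\e\}$. For type II and larger $N$, we obtain bounds that differ by a factor $\log(1/\e)$. Consequently, aggregation is uniformly nearly optimal exactly when $\nu_1\le1$. This condition says that the distribution of the next cluster does not depend on the state from which the chain exits. When it fails, no other target that is constant on clusters restores uniform near optimality. A state-dependent convex combination of the aggregated targets does restore it, with excess cost $O(\e)$ uniformly in $N$ and with no additional differential equations.

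The closest earlier results are those of \cite{Platoon,YYWZ}. Related near-optimality theorems for hybrid LQG problems are in \cite{YY,ZhY}, and suboptimality bounds for clustering the modes of a Markov jump system are in \cite{DOB}. For a fixed platoon, an $O(\e^2)$ bound can be deduced from standard asymptotic expansions \cite{YZ}; see \cite{Cot} for recent expansions of Feynman--Kac functionals. Such expansions keep the potential fixed. Here the potential is unbounded, and we must estimate a ratio of two functionals that can both be very small. A joint limit of many particles and fast switching was studied in \cite{NYH}, where the aim is a law of large numbers. We know of no earlier criterion for uniformity in the platoon size.

Section \ref{sec:form} sets up the model. Section \ref{sec:con} describes the controls and their excess costs. Section \ref{sec:up} proves the upper bounds. Section \ref{sec:low} proves the lower bounds and gives examples. Section \ref{sec:fur} discusses what is left open.

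\section{Problem Formulation}\label{sec:form}

Let $\al^\e(\cdot)$ be a Markov chain on a finite set $\M$ with generator $Q^\e=\wdt Q/\e+\wdh Q$, and let $w(\cdot)$ be an independent multidimensional Brownian motion. As in \cite{Platoon}, the total flow satisfies
\begin{equation}
dx(s)=[r(\al^\e(s))x(s)+B(\al^\e(s))u(s)]ds+u^\top(s)\sigma(\al^\e(s))dw(s)
\end{equation}
on $[0,T]$, with $x(0)=x$ and $\al^\e(0)=\al$. The control $u(\cdot)$ is any adapted, square-integrable, $\mathbb R^{d_1}$-valued process. Minimizing the variance of $x(T)$ subject to $Ex(T)=z$ leads, through a multiplier $\lambda$, to the cost and value function
\[
J^\e(x,\al,u)=E[x(T)+\lambda-z]^2,\qquad v^\e(x,\al)=\inf_uJ^\e(x,\al,u).
\]
We use the following conditions.
\begin{itemize}
\item[(A1)] $\wdt Q$ and $\wdh Q$ are fixed generators, and $\wdt Q={\rm diag}(\wdt Q^1,\dots,\wdt Q^l)$. Each $\wdt Q^k$ is irreducible on a cluster $\M_k$ with at least two states. Its stationary distribution is the row vector $\mu^k$.
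\item[(A2)] The system belongs to the class $\mathcal C_N$, where $N\ge2$. This means that $d_1\le N$, the coefficients do not depend on time, $0\le r\le1$, all entries of $B$ lie in $[-1,1]$, and $\sigma\sigma^\top\ge I$.
\end{itemize}
Put $\rho=B(\sigma\sigma^\top)^{-1}B^\top$. Then $0\le\rho\le N$. Every function $\rho:\M\to[0,N]$ occurs in $\mathcal C_N$: take $d_1=N$, $\sigma=I$, and $B=\sqrt{\rho/N}(1,\dots,1)$.

Throughout, $K$ and $c$ denote positive constants that depend only on $\wdt Q$, $\wdh Q$, and $T$, and that may change from line to line. We assume $0<\e\le\e_0$, where $\e_0\le1/2$ is a sufficiently small constant of this kind, and set
\[
M=\min\{N,1/\e\}.
\]
We write $r_i=r(i)$ and $\rho_i=\rho(i)$, and regard $r$ and $\rho$ as diagonal matrices when convenient. The vector of ones is $\one$.

The limit chain has generator $\bar Q_{kp}=\sum_{i\in\M_k}\sum_{j\in\M_p}\mu_i^k\wdh Q_{ij}$. The averaged coefficients $\bar r_k$ and $\bar\rho_k$ are the $\mu^k$-averages of $r$ and $\rho$. For $p\ne k$, define the vector $b^{kp}$ by
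\[
b_i^{kp}=\sum_{j\in\M_p}\wdh Q_{ij},\qquad i\in\M_k.
\]
Call $p\ne k$ a \emph{successor} of $k$, written $k\to p$, if $\bar Q_{kp}=\mu^kb^{kp}>0$. Let $\N_k$ consist of $k$ and its successors. Define
\begin{equation}
\begin{aligned}
V^k&=(b_i^{kp}:\ i\in\M_k,\ p\ne k),&\nu_1&=\max_k{\rm rank}\,V^k,\\
W^k&=(\bar Q_{pq}:\ k\to p,\ q\notin\N_k),&\nu_2&=\max_k{\rm rank}\,W^k.
\end{aligned}
\end{equation}
An empty matrix has rank zero.

\section{Optimal, Aggregated, and Corrected Controls}\label{sec:con}

From now on, $t\in[0,T]$ denotes the time to go. For $\theta=1,2$, let
\[
Z_\theta(t)=e^{t(Q^\e-\rho+\theta r)}\one,\qquad
\bar Z_\theta(t)=e^{t(\bar Q-\bar\rho+\theta\bar r)}\one.
\]
Write $G=Z_1$, $P=Z_2$, and $H_i=G_i/P_i$, and define $\bar G,\bar P,\bar H$ likewise. Up to time reversal, $P,H,\bar P,\bar H$ are the functions used in \cite{Platoon}. The Feynman--Kac formula shows that $H_i$ and $\bar H_k$ lie in $[e^{-t},1]$, that $P,\bar P\le e^{2T}$, and that $e^{-2t}Z_\theta$ and $e^{-2t}\bar Z_\theta$ are nonincreasing. We identify a function of the cluster with the corresponding function on $\M$.

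A \emph{target} is a continuous function $h:[0,T]\to\mathbb R^{\M}$. It defines the feedback
\[
u^h(s)=-[(\sigma\sigma^\top)^{-1}B^\top](i)\,[x(s)+(\lambda-z)h_i(T-s)]\quad\text{when }\al^\e(s)=i.
\]
The control $u^H$ is optimal, and $u^{\bar H}$ is the aggregated control of \cite{Platoon,YYWZ}. The completion-of-squares identity (\cite{ZY}; see \cite[(3.8)]{YYWZ}) gives
\begin{equation}\label{square}
J^\e(x,\al,u^h)-v^\e(x,\al)=(\lambda-z)^2E\int_0^T[\rho P(H-h)^2]_{\al^\e(T-t)}(t)\,dt.
\end{equation}
The \emph{excess cost} $\Ex(h)$ is the maximum over $\al$ of the expectation on the right. Since $J^\e={\rm Var}\,x(T)+(Ex(T)+\lambda-z)^2$, the variance under $u^h$ is within $(\lambda-z)^2\Ex(h)$ of the smallest variance attainable with the same mean. Our main object is
\[
L(\e,N)=\sup_{\mathcal C_N}\Ex(\bar H).
\]

\begin{lem}
Let $\Ex_i(h)=\int_0^T\rho_iP_i(H_i-h_i)^2dt$. Then
\[
c\sum_i\Ex_i(h)\le\Ex(h)\le\sum_i\Ex_i(h).
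\]
\end{lem}

\para{Proof.} The upper bound is clear. Entrywise, $e^{sQ^\e}\ge e^{-Ks}e^{s\wdt Q/\e}$. Hence a chain with initial law $\mu^k$ is at $i\in\M_k$ with probability at least $c$ at each time $s\le T$. This gives $\Ex(h)\ge c\,\Ex_i(h)$ for every $i$. \qed

We now construct the corrected target. Let $A^k$ be the $k$th diagonal block of $I+\rho-Q^\e$, and put
\[
a_k=\mu^kA^k\one=1+\bar\rho_k-\bar Q_{kk},\qquad g^{kp}=(A^k)^{-1}b^{kp}.
\]
Note that $1\le a_k\le KN$ and that $\rho_i\le Ka_k$ on $\M_k$. By irreducibility, $g^{kp}$ is strictly positive when $k\to p$. For $i\in\M_k$, define
\begin{equation}
\omega_{ik}=a_k\min_{p:\,k\to p}\frac{g_i^{kp}}{\bar Q_{kp}},\qquad
\omega_{ip}=g_i^{kp}-\frac{\omega_{ik}\bar Q_{kp}}{a_k}\ge0\quad(k\to p),
\end{equation}
with $\omega_{ik}=1$ if $k$ has no successor. The \emph{corrected target} is
\begin{equation}
H_i^\circ(t)=\frac{\sum_{p\in\N_k}\omega_{ip}\bar P_p(t)\bar H_p(t)}{\sum_{p\in\N_k}\omega_{ip}\bar P_p(t)}.
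\end{equation}
Beyond $\bar P$ and $\bar H$, it requires one time-independent matrix inversion per cluster. If ${\rm rank}\,V^k\le1$, then $b^{kp}/\bar Q_{kp}$ does not depend on the successor $p$. In that case $\omega_{ip}=0$ for $p\ne k$, so $H^\circ=\bar H$ on $\M_k$.

\section{Uniform Error Bounds}\label{sec:up}

\begin{thm}\label{upper}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[{\rm(a)}] $\Ex(H^\circ)\le K\e^2M$. In particular, $\Ex(\bar H)\le K\e^2M$ if $\nu_1\le1$.
\item[{\rm(b)}] $\Ex(\bar H)\le K\e^2M^2$.
\item[{\rm(c)}] If $\nu_1\le1$ and $\nu_2=0$, then $\Ex(\bar H)\le K\e^2$.
\item[{\rm(d)}] There is $c_*=c_*(\wdt Q,\wdh Q,T)\in(0,1)$ such that $\Ex(\bar H)\le K\e^2N/\log N$ if $\nu_1\le1$, $\nu_2=1$, and $\e N\le c_*$.
\end{itemize}
\end{thm}

\para{Proof.} We proceed in six steps. The first three give estimates that are uniform in $\rho$. The last three derive the assertions from them.

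\para{Step (i): A weighted norm and the limit system.}
We work with the pairs
\[
X_i=(G_i,P_i),\qquad \bar X_k=(\bar G_k,\bar P_k),\qquad
X_i^\circ=(G_i^\circ,P_i^\circ)=\sum_{p\in\N_k}\omega_{ip}\bar X_p.
\]
For any pair $f=(f^G,f^P)$, set
\[
|f|_t=t|f^P|+|f^P-f^G|.
\]
For pair-valued functions, $f=O(\phi)$ means $|f(t)|_t\le K\phi(t)$. Thus $X_i=O(tP_i)$ and $\bar X_k=O(t\bar P_k)$.

If $h\in[1-t,1]$, then $|f^G-hf^P|\le|f|_t$. Let $X'=(hP',P')$ with $P'\ge0$. Apply this inequality to $f=X_i-X'$, once with $h$ and once with $H_i$. We get $\max\{P_i,P'\}|H_i-h|\le|X_i-X'|_t$. Since also $|H_i-h|\le t$,
\begin{equation}\label{ratio}
P_i(H_i-h)^2\le\min\Big\{t^2P_i,\ t|X_i-X'|_t,\ \frac{2|X_i-X'|_t^2}{P_i+P'}\Big\}.
\end{equation}

Convolutions are taken over $[0,t]$. A subscript $\bullet$ means that $\theta=1$ is used in the first coordinate of a pair and $\theta=2$ in the second. Define
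\[
\Sigma_k=\sum_{p\in\N_k}\bar P_p,\qquad
\varphi_k(t)=e^{-3a_kt/4},\qquad
R_k=\varphi_k+\varphi_k*\sqrt{\Sigma_k}.
\]
When $k$ is fixed, we write $a=a_k$, $\varphi=\varphi_k$, $\mu=\mu^k$, and $e_\theta(s)=e^{(1+\theta\bar r_k-a)s}$. An unqualified sum $\sum_p$ runs over the successors of $k$. Variation of constants gives
\begin{equation}\label{barvolt}
\bar X_k=e_\bullet+\sum_p\bar Q_{kp}\,e_\bullet*\bar X_p.
\end{equation}

\begin{lem}
For every cluster $k$,
\begin{gather}
e^{-at}\le\bar P_k,\qquad e^{-a\,\cdot}*\Sigma_k\le K\bar P_k,\qquad \Sigma_k\le Ka\bar P_k,\label{Plow}\\
R_k^2\le K(e^{-at/2}+1/a)\bar P_k,\label{Rk}\\
a\bar X_k-\sum_p\bar Q_{kp}\bar X_p=O(R_k).\label{static}
\end{gather}
Moreover, let $\kappa$ be integrable on $[0,\infty)$. Suppose that $s|\kappa(s)|\le\phi(s)$ for $s\ge0$, and that $|\kappa_\theta-\kappa|\le\phi$ on $[0,T]$ for $\theta=1,2$. Then, for every cluster $p$,
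\begin{equation}\label{freeze}
\Big|\kappa_\bullet*\bar X_p(t)-\bar X_p(t)\int_0^\infty\kappa\,ds\Big|_t
\le K\int_0^\infty\phi(s)\sqrt{\bar P_p((t-s)^+)}\,ds.
\end{equation}
\end{lem}

\para{Proof.} The first two bounds in \eqref{Plow} follow from
\[
\bar P_k=e^{-at}+e^{-a\,\cdot}*\Big[(1+2\bar r_k)\bar P_k+\sum_p\bar Q_{kp}\bar P_p\Big].
\]
The third follows from the first when $t\le1/a$. When $t>1/a$, it follows from the second, because $\Sigma_k(t-s)\ge c\Sigma_k(t)$. The Cauchy--Schwarz inequality gives $(\varphi*\sqrt{\Sigma_k})^2\le(2/a)\,e^{-a\,\cdot}*\Sigma_k$, and \eqref{Rk} follows.

Next, expand the Feynman--Kac formula for $\bar Z_\theta$ according to the number $n$ of jumps, and rescale the jump times to $[0,1]$. This yields
\[
\bar Z_{\theta,p}(t)=\sum_{n\ge0}t^n\int e^{-ty_1+\theta ty_2}\,\pi_n(dy_1,dy_2).
\]
Here $y_1\ge0$ and $y_2\in[0,1]$ are the time averages of $\bar\rho_q-\bar Q_{qq}$ and $\bar r_q$ along the path. The positive measure $\pi_n$ does not depend on $t$ or $\theta$, and its mass is at most $K^n/n!$. Differentiate term by term, use $0\le e^{2ty_2}-e^{ty_2}\le Kt$, and apply the Cauchy--Schwarz inequality. We obtain
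\[
\Big|\frac{d\bar X_p}{dt}\Big|_t\le K\sum_nt^n\int(1+n+ty_1)e^{-ty_1}d\pi_n\le K\sqrt{\bar P_p(t)}.
\]
Integration gives $|\bar X_p(t)-\bar X_p(t-s)|_t\le Ks\sqrt{\bar P_p(t-s)}$ for $s\le t/2$. The same bound holds for $t/2<s\le t$ by the triangle inequality. For $s>t$, we have $|\bar X_p(t)|_t\le Ks$ and $\bar P_p(0)=1$. These bounds prove \eqref{freeze} when $\kappa_\theta=\kappa$. The remaining term $(\kappa_\bullet-\kappa)*\bar X_p$ is $O(\phi*\bar P_p)$, so \eqref{freeze} holds in general.

Finally, multiply \eqref{barvolt} by $a$ and note that $ae_\bullet=O(ate^{-at})=O(\varphi)$. Then \eqref{freeze}, with $\kappa=ae^{-as}$, $\kappa_\theta=ae_\theta$, and $\phi=K\varphi$, gives \eqref{static}. \qed

\para{Step (ii): Estimates within one cluster.}
On $\M_k$, define
\[
S(s)=e^{-sA^k},\quad S_\theta(s)=e^{s(I+\theta r-A^k)},\quad
\Delta=S-e^{-as}\one\mu,\quad \Delta_\theta=S_\theta-e_\theta\one\mu.
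\]
Entrywise, $0\le S\le S_\theta\le e^{3s}S$. Put
\[
\chi_i^p=g_i^{kp}-\bar Q_{kp}/a=\int_0^\infty(\Delta(s)b^{kp})_i\,ds.
\]
Call $k$ \emph{regular} if $\e a_k\le c_0$ and \emph{saturated} otherwise, with $c_0$ as in the next lemma. A regular cluster has $a_k\le KM$. If a saturated cluster exists, then $\e M\ge c$.

\begin{lem}\label{kernel}
There are constants $0<c_1\le c_0<1$ with the following properties.
\begin{itemize}
\item[{\rm(a)}] If $k$ is regular, then $\|S(s)\|\le Ke^{-7as/8}$ and $s\|\Delta(s)\|\le K\e\varphi(s)$ for $s\ge0$, and $\|\Delta_\theta-\Delta\|\le K\e\varphi$ on $[0,T]$. Also $|\chi_i^p|\le K\e$ and $|\omega_{ik}-1|\le\min\{K\e a,1/4\}$.
\item[{\rm(b)}] If $k$ is saturated, then $\|S(s)\|\le Ke^{-cs/\e}$, and
\begin{equation}\label{moment}
\int_0^\infty(\e+s)^ne^{c_1s/\e}\|\rho S(s)\|\,ds\le K\e^n,\qquad n=0,1,2.
\end{equation}
\item[{\rm(c)}] For every $k$, every $0\le\gamma\le\min\{a_k,c_1/\e\}$, and $s\le T$, we have $e^{\gamma s/2}\|S(s)\|\le K$ and
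\[
\int_0^\infty e^{\gamma\tau/2}\|\Delta(\tau)\|d\tau
+e^{\gamma s/2}\big(s\|\Delta(s)\|+\|\Delta_\theta(s)-\Delta(s)\|\big)\le K\e.
\]
\end{itemize}
\end{lem}

\para{Proof.} (a) The matrix $-\e A^k$ differs from $\wdt Q^k$ by a matrix of norm at most $K\e a$. If $c_0$ is small, perturbation theory for a simple eigenvalue \cite[Chapter II]{Kato} gives an eigenvalue $-\e a+O(\e^2a^2)$ with eigenprojection $\one\mu+O(\e a)$. The other eigenvalues are enclosed by a fixed contour in the open left half-plane, on which the resolvent is bounded. Thus
\[
S(s)=e^{-a's}(\one\mu+O(\e a))+O(e^{-2cs/\e}),\qquad |a'-a|\le K\e a^2\le a/16.
\]
Taking $c_0\le c$, we get the bound on $S$ and
\[
\|\Delta(s)\|\le K(\e a+e^{-cs/\e})e^{-7as/8}.
\]
Hence $s\|\Delta\|\le K\e\varphi$ and $\int_0^\infty\|\Delta\|/\varphi\,ds\le K\e$. The bounds on $\chi_i^p$ and $\omega_{ik}$ follow, after a further decrease of $c_0$.

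With $Y=I+\theta r$ and $\bar S=e^{-as}\one\mu$, Duhamel's formula gives
\[
\Delta_\theta-\Delta=\Delta*YS_\theta+\bar S*Y\Delta+\bar S*Y(\Delta_\theta-\Delta).
\]
Dividing by $\varphi$ and applying Gronwall's inequality completes (a).

(b) Some $j\in\M_k$ has $\rho_j\ge c_0/\e-K$. By irreducibility, in $L^2(\mu)$,
\[
\langle f,A^kf\rangle\ge\frac c\e({\rm Var}_\mu f+f_j^2)-K\|f\|^2.
\]
The form ${\rm Var}_\mu f+f_j^2$ is positive definite. For small $\e_0$, it follows that $\|S(s)\|\le Ke^{-cs/\e}$. Now $\mu A^k=\mu\rho+O(1)$ and $\mu A^k\int_s^\infty S\,d\tau=\mu S(s)$. Since $\rho S$ is nonnegative and $\mu$ is strictly positive, $\int_s^\infty\|\rho S\|d\tau\le Ke^{-cs/\e}$. This tail bound gives \eqref{moment} for small $c_1$.

(c) The regular case was established in (a). In the saturated case, use $\|\Delta(s)\|\le Ke^{-cs/\e}$ and, for $s\le T$, $\|\Delta_\theta(s)-\Delta(s)\|\le Kse^{-cs/\e}$, decreasing $c_1$ if necessary. \qed

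\para{Step (iii): Propagation of errors between clusters.}
Assemble the kernels of Step (ii) into block-diagonal matrices. Let $F\ge0$ be $\wdh Q$ with its diagonal blocks replaced by zero, and define $\T f=S_\bullet*Ff$. Variation of constants and \eqref{barvolt} give
\begin{equation}\label{volt}
X=S_\bullet\one+\T X,\qquad
X-\bar X=\Delta_\bullet\one+\Delta_\bullet*F\bar X+\T(X-\bar X).
\end{equation}
Because $S\le S_\theta\le e^{3s}S$,
\begin{equation}\label{Tbasic}
|(\T f)_i(t)|_t\le K\int_0^t\sum_j(S(s)F)_{ij}\big(|f_j(t-s)|_{t-s}+s|f_j^P(t-s)|\big)ds.
\end{equation}
A set of clusters is \emph{closed} if it contains the successors of all its members.

\begin{lem}\label{abs}
Let $\N$ be closed and $0\le\gamma\le\min\{c_1/\e,\min_{p\in\N}a_p\}$. For $p\in\N$ and $j\in\M_p$,
\begin{gather*}
\bar P_p\le Ke^{-\gamma t},\qquad P_j\le Ke^{-\gamma t/2},\\
|X_j-\bar X_p|_t\le K\e e^{-\gamma t/2},\qquad \int_0^T|P_j-\bar P_p|dt\le K\e.
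\end{gather*}
In particular, these bounds hold on all of $\M$ with $\gamma=0$.
\end{lem}

\para{Proof.} The first two bounds follow from \eqref{barvolt}, \eqref{volt}, and Gronwall's inequality. The function $D=Z_\theta-\bar Z_\theta-\Delta\one$ satisfies
\[
D=(\Delta_\theta-\Delta)\one+\Delta_\theta*F\bar Z_\theta+S_\theta*F\Delta\one+S_\theta*FD.
\]
On the clusters of $\N$, the first three terms are bounded by $K\e e^{-\gamma t/2}$, by Lemma \ref{kernel}(c). Gronwall's inequality gives the same bound for $D$. The term $(\Delta\one)_j$ is common to both coordinates, so it contributes only $t|(\Delta\one)_j|$ to $|X_j-\bar X_p|_t$. Another use of Lemma \ref{kernel}(c) gives the last two bounds. \qed

\begin{lem}\label{reg}
Let $k$ be regular and $i\in\M_k$. Then
\begin{equation}\label{expand}
X_i-(\T(X-\bar X))_i=\bar X_k+\sum_p\chi_i^p\bar X_p+O(\e R_k)=X_i^\circ+O(\e R_k).
\end{equation}
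Let $f_j$ be given for the states $j$ in the successors of $k$, with $\int_0^T|f_j^P|dt\le K\e$. Then
\begin{equation}\label{T1}
|(\T f)_i|_t\le K\e\varphi(t)+K\int_0^t(1+as)\sum_j(S(s)F)_{ij}|f_j(t-s)|_{t-s}\,ds.
\end{equation}
If, in addition, $|f_j(t)|_t\le\phi(t)\sqrt{P_j(t)+\Sigma_k(t)}$ for these $j$, then
\begin{equation}\label{T2}
\frac{|(\T f)_i|_t^2}{P_i+\bar P_k}\le K\e^2e^{-at/2}+Ke^{-a\,\cdot/2}*\phi^2.
\end{equation}
\end{lem}

\para{Proof.} In \eqref{volt}, $(\Delta_\bullet\one)_i=O(\e\varphi)$. Applying \eqref{freeze} with $\kappa=(\Delta b^{kp})_i$ and majorant $K\e\varphi$ gives the first equality in \eqref{expand}. The second follows from \eqref{static} and the identity
\[
X_i^\circ-\bar X_k-\sum_p\chi_i^p\bar X_p=\frac{\omega_{ik}-1}{a}\Big(a\bar X_k-\sum_p\bar Q_{kp}\bar X_p\Big).
\]

Consider the term $s|f_j^P(t-s)|$ in \eqref{Tbasic}. If $t-s>1/a$, it is at most $as|f_j(t-s)|_{t-s}$. If $t-s\le1/a$, then $s\|S(s)\|\le K\varphi(t)$, so this range contributes at most $K\e\varphi(t)$. This proves \eqref{T1}.

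For \eqref{T2}, use $\sqrt{P_j+\Sigma_k}\le\sqrt{P_j}+\sqrt{\Sigma_k}$ and apply the Cauchy--Schwarz inequality to the two resulting integrals. Their squares are at most
\[
K(S*FP)_i\,(e^{-a\,\cdot/2}*\phi^2)
\quad\text{and}\quad
K(e^{-a\,\cdot}*\Sigma_k)(e^{-a\,\cdot/2}*\phi^2).
\]
Now use $(S*FP)_i\le P_i$ and \eqref{Plow}. \qed

\begin{lem}\label{weighted}
For every $k$ and $i\in\M_k$, we have $|X_i-\bar X_k|_t^2\le K\e^2M(P_i+\bar P_k)$.
\end{lem}

\para{Proof.} Let $\phi^2(t)$ be the maximum over $k$ and $i\in\M_k$ of $|X_i-\bar X_k|_t^2/(P_i+\bar P_k)$. On a saturated cluster, this ratio is at most $2T|X_i-\bar X_k|_t\le K\e\le K\e^2M$. On a regular cluster, \eqref{Plow} and \eqref{Rk} give
\[
\Big|\sum_p\chi_i^p\bar X_p\Big|_t^2+\e^2R_k^2\le K\e^2a\bar P_k\le K\e^2M\bar P_k.
\]
Thus \eqref{expand} and \eqref{T2} imply $\phi^2(t)\le K\e^2M+K\int_0^t\phi^2ds$. Gronwall's inequality finishes the proof. \qed

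\para{Step (iv): Assertions (a) and (b).}
Let $k$ be regular and $i\in\M_k$. Define
\[
\|f\|_i^2=a_k\int_0^T\frac{|f(t)|_t^2}{P_i(t)+\bar P_k(t)}\,dt.
\]
By \eqref{ratio}, for $h=\bar H$ or $h=H^\circ$,
\begin{equation}\label{lossnorm}
\Ex_i(h)\le K\|X_i-X'\|_i^2\quad\text{if }X'=(h_iP',P')\text{ and }P'\ge\bar P_k/2.
\end{equation}
By \eqref{Rk} and \eqref{T2}, with $f$ and $\phi$ as in Lemma \ref{reg},
\begin{equation}\label{norms}
\|O(R_k)\|_i^2\le K,\qquad \|(\T f)_i\|_i^2\le K\e^2+K\int_0^T\phi^2dt.
\end{equation}
Lemma \ref{weighted} allows $\phi^2=K\e^2M$ for $f=X-\bar X$. Together with \eqref{expand}, it gives
\begin{equation}\label{circ}
\|X_i-X_i^\circ\|_i^2\le K\e^2M,\qquad \|X_i-\bar X_k\|_i^2\le K\e^2M^2.
\end{equation}
Since $P_i^\circ\ge\frac34\bar P_k$, this proves (a) and (b) on regular clusters.

Now let $k$ be saturated and put $\eta(s)=(S(s)F\one)_i$. If $k$ has no successor, then $P_i\le K(S\one)_i$. In this case \eqref{ratio} and \eqref{moment} bound both excess costs by $K\e^2$. Otherwise, $\omega_{ik}/a\le K\int_0^\infty\eta\,ds$, and so $\rho_i\omega_{ik}/a\le K$. Write
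\begin{align*}
X_i-X_i^\circ={}&(S_\bullet\one)_i+(\T(X-\bar X))_i
+\sum_p\big[(S_\bullet b^{kp})_i*\bar X_p-g_i^{kp}\bar X_p\big]\\
&-\frac{\omega_{ik}}a\Big(a\bar X_k-\sum_p\bar Q_{kp}\bar X_p\Big).
\end{align*}
Take $\N\ni k$ and $\gamma$ as in Lemma \ref{abs}. That lemma, \eqref{Tbasic}, \eqref{freeze}, and \eqref{static} give
\begin{equation}\label{sat}
|X_i-X_i^\circ|_t\le Kt(S(t)\one)_i+Ke^{-\gamma t/2}\int_0^\infty(\e+s)e^{\gamma s/2}\eta(s)ds+K\frac{\omega_{ik}}aR_k.
\end{equation}
Set $\gamma=0$, multiply by $\rho_i$, and integrate. By \eqref{ratio}, \eqref{moment}, and $\int_0^TR_kdt\le K/a$, we obtain $\Ex_i(H^\circ)\le K\e\le K\e^2M$. Also $P_i\le K(S\one)_i+K\int_0^\infty\eta\,ds$, so
\[
\Ex_i(\bar H)\le K\int_0^T\rho_iP_i\,dt\le K\le K\e^2M^2.
\]
This completes (a) and (b).

\para{Step (v): Assertion (c).}
We show that $\Ex_i(\bar H)\le K\e^2$ on any cluster with ${\rm rank}\,V^k\le1$ and $W^k=0$. For such a cluster, $\N_k$ is closed and $X_i^\circ=\omega_{ik}\bar X_k$. Put $a_*=\min_{p\in\N_k}a_p$.

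Suppose first that $a_*>c_1/\e$, and apply Lemma \ref{abs} with $\gamma=c_1/\e$. If $k$ is regular, then $\rho_iP_i\le K\e^{-1}e^{-\gamma t/2}$. If $k$ is saturated, then $P_i\le K(S\one)_i+K\eta*e^{-\gamma\,\cdot/2}$, and \eqref{moment} applies. In both cases, $\Ex_i(\bar H)\le\int_0^Tt^2\rho_iP_i\,dt\le K\e^2$.

Suppose next that $a_*\le c_1/\e$, and take $\gamma=a_*$. Then $e^{-\gamma t}\le\Sigma_k$. If $k$ is regular, Lemma \ref{abs} allows $\phi=K\e$ in \eqref{norms}, and the claim follows from \eqref{expand} and \eqref{lossnorm}. If $k$ is saturated, it has a successor, and the rank condition gives $\int_0^\infty\eta\,ds\le K\omega_{ik}/a$. By \eqref{Plow},
\[
P_i^\circ=\omega_{ik}\bar P_k\ge ce^{-\gamma t}\int_0^\infty\eta\,ds.
\]
Square \eqref{sat}, use $P_i\ge(S\one)_i$, and apply the Cauchy--Schwarz inequality to the middle term. This gives
\[
\frac{|X_i-X_i^\circ|_t^2}{P_i+P_i^\circ}
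\le Kt^2(S(t)\one)_i+K\int_0^\infty(\e+s)^2e^{\gamma s}\eta\,ds+K\frac{\omega_{ik}}a\,\frac{R_k^2}{a\bar P_k}.
\]
After multiplication by $\rho_i$, the first two terms integrate to at most $K\e^2$ by \eqref{moment}. The last integrates to at most $K/a^2\le K\e^2$ by \eqref{Rk}. Thus (c) holds.

\para{Step (vi): Assertion (d).}
Choose $c_*$ so small that all clusters are regular. Fix $i\in\M_k$ and keep the notation $a_*$. By Step (v), we may assume that $W^k$ has rank one. Then
\[
\bar Q_{pq}=\beta_p\beta_q'\qquad(p\in\N_k,\ q\notin\N_k)
\]
for fixed nonzero, nonnegative vectors $\beta,\beta'$ with $\beta_k=0$. Put $U=\sum_{q\notin\N_k}\beta_q'\bar X_q$ and $\bar q=\max_p|\bar Q_{pp}|$.

If $a_*\le4\bar q+(\log N)/(2T)$, then $\Sigma_k\ge c/\sqrt N$. Lemma \ref{abs} with $\gamma=0$ allows $\phi^2=K\e^2\sqrt N$ in \eqref{norms}, which is enough. Assume from now on that $a_*$ exceeds this threshold. It suffices to prove $\Ex_i(\bar H)\le K\e^2N/a_*$. Call a function \emph{negligible} if its squared $\|\cdot\|_i$ norm has this bound. Since $a_*\le KN$, terms $O(\e R_k)$ are negligible.

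We first show that the remaining error is a multiple of $U$. For $k\to p$ and $j\in\M_p$, let $\zeta_j=(\omega_{jp}-1)/a_p$, so that $|\zeta_j|\le K\e$. Since $\nu_1\le1$,
\[
f_j:=X_j-\bar X_p-\zeta_j\beta_pU=(X_j-X_j^\circ)+\zeta_j(a_p\bar X_p-\beta_pU).
\]
By \eqref{static}, the last term is $O(\e R_p+\e\Sigma_k)$. Hence \eqref{circ} and \eqref{Rk} give
\[
\int_0^T\frac{|f_j|_t^2}{P_j+\Sigma_k}dt\le K\e^2N/a_*.
\]
Also $\int_0^T|f_j^P|dt\le K\e$, so $(\T f)_i$ is negligible by \eqref{norms}.

Apply \eqref{freeze} to the summands of $U$, with
\[
\kappa(s)=\sum_p\sum_{j\in\M_p}(S(s)F)_{ij}\zeta_j\beta_p
\]
and majorant $K\e\varphi/a$. If $\beta_q'>0$, then $q$ is a successor of a successor of $k$, so $\bar P_q\le KN\Sigma_k$ by \eqref{Plow}. The error in \eqref{freeze} is therefore $O(\e\sqrt NR_k/a)$, which is negligible. With $\xi=\int_0^\infty\kappa\,ds$, \eqref{expand} becomes
\begin{equation}\label{xi}
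X_i=\omega_{ik}\bar X_k+\xi U+\text{a negligible function},\qquad|\xi|\le K\e/a.
\end{equation}

We next compare $U$ with $\bar X_k$. Let $\Lambda$ be the restriction of $\bar Q-\bar\rho-I$ to $\N_k$, and put
\[
\ell(t)=(e^{t\Lambda}\one)_k,\qquad\psi(s)=(e^{s\Lambda}\beta)_k,\qquad\Gamma=\int_0^\infty\psi\,ds.
\]
The row sums of $\Lambda$ are at most $-3a_*/4$. Therefore
\begin{equation}\label{decay}
\ell(t+s)\le e^{-3a_*s/4}\ell(t).
\end{equation}
The vector $y=\int_0^\infty e^{a_*s/2}e^{s\Lambda}\beta\,ds$ satisfies
\[
(a_p-a_*/2)y_p=\beta_p+\sum_{q\in\N_k\setminus\{p\}}\bar Q_{pq}y_q.
\]
With $\beta_*=\max_p\beta_p/a_p$, this gives first $\max_py_p\le4\beta_*$ and then $y_k\le K\beta_*/a$. On the other hand, paths with one jump give $\Gamma\ge\bar Q_{kp}\beta_p/(aa_p)$ for each successor $p$. Thus $y_k\le K\Gamma$, and
\[
\Gamma\ge\frac c{aN},\qquad\int_0^\infty s^2\psi\,ds\le\frac{K\Gamma}{a_*^2}.
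\]

Variation of constants on $\N_k$ gives $\bar X_k=\ell_\bullet+\psi_\bullet*U$, where $\ell\le\ell_\theta\le e^{3t}\ell$ and $\psi\le\psi_\theta\le e^{3s}\psi$. In particular, $\ell+\psi*U^P\le\bar P_k$. Moreover, $\int_t^\infty\psi\,ds\le K\ell(t)$ by \eqref{decay}. Using \eqref{freeze} with majorant $Ks\psi(s)$, and then the Cauchy--Schwarz inequality, we obtain
\[
\frac{|\bar X_k-\Gamma U|_t^2}{\bar P_k}\le K\Big(\ell+\frac\Gamma{a_*^2}\Big).
\]
We also have $|U|_t^2/\bar P_k\le K/\ell$. Use the former bound where $\ell<\Gamma$ and the latter elsewhere. By \eqref{decay},
\begin{align*}
\Big\|\xi U-\frac\xi\Gamma I_{\{\ell<\Gamma\}}\bar X_k\Big\|_i^2
&\le Ka\xi^2\int_0^T\Big[\frac{I_{\{\ell\ge\Gamma\}}}\ell+\frac{I_{\{\ell<\Gamma\}}}{\Gamma^2}\Big(\ell+\frac\Gamma{a_*^2}\Big)\Big]dt\\
&\le\frac{Ka\xi^2}{a_*\Gamma}\le\frac{K\e^2N}{a_*}.
\end{align*}
Finally, $|\xi|/\Gamma\le K\e N\le1/4$ if $c_*$ is small. We may thus apply \eqref{lossnorm} with $X'=(\omega_{ik}+\xi\Gamma^{-1}I_{\{\ell<\Gamma\}})\bar X_k$. In view of \eqref{xi}, this proves (d), and hence the theorem. \qed

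\section{Sharpness and Examples}\label{sec:low}

\subsection{Lower Bounds}

\begin{thm}\label{lower}
Assume {\rm(A1)}, and let $N\ge2$.
\begin{itemize}
\item[{\rm(a)}] There is a system in $\mathcal C_N$ for which every target $h$ that is constant on each cluster has $\Ex(h)\ge c\e^2$. If $\nu_1\ge2$, the same holds with the bound $c\e^2M^2$.
\item[{\rm(b)}] If $\nu_2\ge1$, then $L(\e,N)\ge c\e^2M/\log M$. If $\nu_2\ge2$, then $L(\e,N)\ge c\e^2M$.
\end{itemize}
\end{thm}

\para{Proof.} For (a), we show that $H$ must vary within a cluster. For (b), we compare three systems that have the same limit system.

\para{Step (i): Assertion (a).}
For a cluster $k$, let $\Omega(t)=\max_{i,j\in\M_k}|H_i(t)-H_j(t)|$. Suppose that $\rho_iP_i\ge c$ on $\M_k$ throughout an interval $\mathcal J$. Then every target that is constant on $\M_k$ satisfies
\begin{equation}\label{osc}
\Ex(h)\ge c\Big(\int_{\mathcal J}\Omega\,dt\Big)^2.
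\end{equation}
The equations for $G$ and $P$ give
\begin{equation}\label{Hode}
P_i\dot H_i=\dot G_i-H_i\dot P_i=\sum_jQ_{ij}^\e P_j(H_j-H_i)-r_iG_i.
\end{equation}

Take distinct $i,j\in\M_k$, $\rho\equiv1$, and $r=I_{\{i\}}$. Then $c\le P\le K$, and \eqref{Hode} yields $|\dot H_j-\dot H_i-1|\le K\Omega/\e+Kt$. Lemma \ref{abs} gives $\Omega\le K\e$. Integrating over $[0,t_0]$, we find
\[
\frac K\e\int_0^{t_0}\Omega\,dt\ge t_0-Kt_0^2-K\e.
\]
Choose $t_0$ small and then $\e_0$ small. The bound $c\e^2$ follows from \eqref{osc}. It also settles all the other claims of the theorem when $M$ is bounded, so we assume below that $M$ is large.

Suppose that ${\rm rank}\,V^k\ge2$, and put $b=\sum_pb^{kp}$. Choose $p$ such that $b^{kp}$ is not a multiple of $b$. Take $\rho=MI_{\M_k}$ and $r=I_{\M_p}$. The chain leaves its initial cluster before time $t$ with probability $O(t)$. Hence, for $j\notin\M_k$,
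\[
P_j=1+O(t),\qquad P_j-G_j=tI_{\{j\in\M_p\}}+O(t^2).
\]
On $\M_k$, and uniformly in $y\in[0,t]$, it follows that
\[
F(G-(1-y)P)=yb-tb^{kp}+O(t^2).
\]
Fix $t_0$ so small that this vector has norm at least $c$ on $\mathcal J=[t_0,2t_0]$.

For $i\in\M_k$ and $t\in\mathcal J$, we have $c/M\le P_i\le K/M$. The upper bound follows from \eqref{volt} and $\|S(s)\|\le Ke^{-Ms}$. For the lower bound, note that $P_j\ge c$ off $\M_k$. Also, $S(s)\ge ce^{-Ms}e^{s\wdt Q^k/\e}$ has all entries at least $c$ for $1/M\le s\le2/M$, because $\e M\le1$.

Now let $1-y$ be the value of $H$ at any one state of $\M_k$. Using $\e M\le1$ again, we obtain from \eqref{Hode}
\[
c\le K\sum_{i\in\M_k}(|\dot G_i|+|\dot P_i|)+\frac{K\Omega}{\e M}+\frac KM\qquad\text{on }\mathcal J.
\]
Since $e^{-2t}G_i$ and $e^{-2t}P_i$ are monotone, the sum has integral at most $K/M$ over $\mathcal J$. For large $M$, therefore, $\int_{\mathcal J}\Omega\,dt\ge c\e M$. Together with \eqref{osc}, this proves (a).

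\para{Step (ii): Three systems with the same limit.}
Fix $k$ with ${\rm rank}\,W^k=\nu_2\ge1$, and a successor $p$ whose row in $W^k$ is nonzero. Let $\mathcal D$ be the set of clusters outside $\N_k$, and let $\mathcal D_1\subset\mathcal D$. Take $r=1$ on the clusters of $\mathcal D_1$ and $r=0$ elsewhere. Fix a nonzero function $\zeta$ on $\M_p$ with $\mu^p\zeta=0$ and $|\zeta|\le1/2$. For $\iota\in\{-1,0,1\}$, set
\[
\rho=\begin{cases}
n_0&\text{on }\M_k,\\
n(1+\iota\zeta)&\text{on }\M_p,\\
n&\text{on the other successors of }k,\\
0&\text{on the clusters of }\mathcal D,
\end{cases}
\]
where $n_0\le n/4$. The functions $\bar X$ and $\bar H$ do not depend on $\iota$.

Below, $o(1)$ refers to $n_0\to\infty$ and $\e n\to0$, so all clusters are eventually regular. At the end we take $n=\delta M$, with $\delta$ a small constant and $M$ large. This makes the $o(1)$ terms as small as needed and places the three systems in $\mathcal C_N$.

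From \eqref{volt}, $P_j\le K(e^{-nt/2}+1/n)$ on the successors of $k$. A second use of \eqref{volt} gives
\begin{equation}\label{Psmall}
P_i\le K\big(e^{-n_0t}+1/(nn_0)\big),\qquad i\in\M_k.
\end{equation}
The same bounds hold for $\bar P$, by \eqref{barvolt}.

Write $\nabla^2f=f|_{\iota=1}-2f|_{\iota=0}+f|_{\iota=-1}$. We compute $\nabla^2\chi^q$ on $\M_p$ for $p\to q$. The vector $y=\chi^q/\e$ is bounded. Insert $g^{pq}=\bar Q_{pq}\one/a_p+\e y$ into $A^pg^{pq}=b^{pq}$. This equation and its $\mu^p$-average give, respectively,
\[
-\wdt Q^py=b^{pq}-\bar Q_{pq}(\one+\iota\zeta)+o(1),\qquad
\mu^py=-\iota\mu^p(\zeta y)+o(1).
\]
Let $y^0,y^1$ be the $\mu^p$-centered solutions of $-\wdt Q^py^0=b^{pq}-\bar Q_{pq}\one$ and $-\wdt Q^py^1=\zeta$. Then
\[
y=y^0-\iota\bar Q_{pq}y^1+\big[-\iota\mu^p(\zeta y^0)+\iota^2\bar Q_{pq}\varsigma\big]\one+o(1),
\]
where $\varsigma=\mu^p(\zeta y^1)=-\mu^p(y^1\wdt Q^py^1)>0$ by irreducibility. Hence $\nabla^2\chi_j^q=\e(2\varsigma\bar Q_{pq}+o(1))$ for $j\in\M_p$. On the other clusters, $\chi$ does not depend on $\iota$.

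For each successor $p'$ of $k$, put $U_{p'}=\sum_{q\in\mathcal D}\bar Q_{p'q}\bar X_q$. On $\M_{p'}$, both $O(\e R_{p'})$ and $\T(X-\bar X)$ are $O(\e e^{-nt/2}+\e/n)$, by \eqref{T1} and Lemma \ref{abs}. Also $\Sigma_k\le K(e^{-n_0t}+1/n)$. For states $j$ in the successors of $k$, \eqref{expand} therefore gives
\[
\nabla^2X_j=2\varsigma\e I_{\{j\in\M_p\}}U_p+f_j,\qquad|f_j|_t\le\e(Ke^{-n_0t}+o(1)).
\]
By Lemma \ref{abs}, $\int_0^T|f_j^P|dt\le K\e$.

The kernels on $\M_k$ do not depend on $\iota$, so $\nabla^2X_i=(\T\nabla^2X)_i$ for $i\in\M_k$. Apply \eqref{T1} to $f$ and \eqref{freeze} to the leading term, and use $g_i^{kp}=(\bar Q_{kp}+o(1))/n_0$. For fixed $t_0>0$, uniformly on $[t_0,T]$,
\[
\nabla^2X_i=\frac\e{n_0}\big(2\varsigma\bar Q_{kp}U_p+o(1)\big).
\]
Suppose that
\begin{equation}\label{gap}
|U_p^G-\bar H_kU_p^P|\ge c\quad\text{on an interval }\mathcal J\subset[t_0,T].
\end{equation}
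Then, at each $t\in\mathcal J$, one of the three systems has $|G_i-\bar H_kP_i|\ge c\e/n_0$. Summing their excess costs and using \eqref{Psmall}, we conclude that
\begin{equation}\label{Lint}
L(\e,N)\ge c\e^2n\int_{\mathcal J}\frac{dt}{1+nn_0e^{-n_0t}}.
\end{equation}

\para{Step (iii): Choice of the parameters.}
For $q\in\mathcal D$, we have $\bar P_q=1+O(t)$ and $\bar P_q-\bar G_q=tI_{\{q\in\mathcal D_1\}}+O(t^2)$. For each nonzero row $p'$ of $W^k$, this gives
\begin{equation}\label{Uratio}
1-\frac{U_{p'}^G}{U_{p'}^P}=t\vartheta_{p'}+O(t^2),\qquad
\vartheta_{p'}=\frac{\sum_{q\in\mathcal D_1}\bar Q_{p'q}}{\sum_{q\in\mathcal D}\bar Q_{p'q}}.
\end{equation}

Let $\nu_2\ge2$. Two nonzero rows are not proportional, so we can choose a singleton $\mathcal D_1$ for which the $\vartheta_{p'}$ are not all equal. Let $\bar\vartheta$ be their average with weights $\bar Q_{kp'}\sum_{q\in\mathcal D}\bar Q_{p'q}$. Choose $p$ with $\vartheta_p\ne\bar\vartheta$, and take $n_0=n/4$. On $[t_0,T]$, we have $R_k=o(1/n)$ and $R_{p'}=o(1)$. Two applications of \eqref{static} then give
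\[
nn_0\bar X_k=\sum_{p':\,k\to p'}\bar Q_{kp'}U_{p'}+o(1).
\]
Thus $1-\bar H_k=t\bar\vartheta+O(t^2)+o(1)$. For small fixed $t_0$, \eqref{gap} holds on $[t_0,2t_0]$, and \eqref{Lint} gives $L(\e,N)\ge c\e^2n$.

Now assume only $\nu_2\ge1$, and take $\mathcal D_1=\mathcal D$. By \eqref{Uratio}, we can fix a small $t_0$ such that $U_p^P-U_p^G\ge c$ on $[t_0,2t_0]$. Take $n_0=2(\log n)/(3t_0)$. Since $\bar r_k=0$, the initial terms in the two coordinates of \eqref{barvolt} agree. Hence
\[
\bar P_k-\bar G_k\le K\Big(\frac{e^{-n_0t}}n+\frac1{nn_0}\Big),\qquad\bar P_k\ge ce^{-n_0t}.
\]
For a constant $K_1$, let $\mathcal J=\{t:K_1\le nn_0e^{-n_0t}\le eK_1\}$. This interval has length $1/n_0$, and its endpoints tend to $3t_0/2$. On it, $1-\bar H_k\le K/K_1+o(1)$. So \eqref{gap} holds if $K_1$ is fixed large enough, and \eqref{Lint} gives $L(\e,N)\ge c\e^2n/\log n$. Taking $n=\delta M$ completes the proof. \qed

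Theorems \ref{upper} and \ref{lower} together yield the following.

\begin{cor}
Assume {\rm(A1)}. Then
\[
\lim_{\e\to0}\ \sup_{N\ge2}L(\e,N)=0\quad\text{if and only if}\quad\nu_1\le1.
\]
For $\e\le\e_0$ and all $N\ge2$, $L(\e,N)$ lies between two constant multiples of $\e^2$, $\e^2M$, or $\e^2M^2$ for types I, III, or IV, respectively. For type II, it has exact order $\e^2N/\log N$ when $\e N\le c_*$. When $\e N>c_*$, it lies between $c\e/\log(1/\e)$ and $K\e$.
\end{cor}

\subsection{Examples}

\begin{exm}{\rm
Every generator satisfying (A1) with at most two clusters is of type I. This includes the four-state generator in the numerical study of \cite{Platoon}, so the loss of uniformity cannot be seen there.

Suppose next that all $b^{kp}$ are constant vectors. Then the aggregated process is exactly Markov and $\nu_1\le1$, but the order of the excess cost still depends on the graph of $\bar Q$. A complete graph is of type I. A one-way ring with $l\ge3$ is of type II. A two-way ring with $l\ge5$ is of type III.
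}\end{exm}

\begin{exm}{\rm
We compute the limiting excess cost for a system of type IV. The two states of $\M_1=\{1,2\}$ switch at rate $1/\e$. State 1 jumps to $\M_2$ at rate 1, state 2 jumps to $\M_3$ at rate 1, and there are no other slow transitions. Take $\rho=NI_{\M_1}$ and $r=I_{\M_3}$. Let $\e\to0$ and $N\to\infty$ with $\e N/(\e N+2)\to\vartheta\in[0,1]$.

The sum and the difference of $Z_{\theta,1}$ and $Z_{\theta,2}$ satisfy scalar linear equations. Solving them shows that, for $t>0$,
\[
N(Z_{\theta,1}+Z_{\theta,2})\to e^{\theta t}+1,\qquad
N(Z_{\theta,2}-Z_{\theta,1})\to\vartheta(e^{\theta t}-1),
\]
and $\bar H_1\to(e^t+1)/(e^{2t}+1)$. Starting in $\M_1$, the chain occupies each of its two states at time $T-t>0$ with limiting probability $e^{t-T}/2$. Since $t^2NP_i\le K$ on $\M_1$, dominated convergence in \eqref{square} gives
\[
\Ex(\bar H)\to\frac{\vartheta^2e^{-T}}4\int_0^T\frac{(e^t-1)^2\,dt}{\cosh t\,(\cosh^2t-\vartheta^2\sinh^2t)}.
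\]
Thus the aggregated control is asymptotically optimal here exactly when $\e N\to0$. In contrast, $\Ex(H^\circ)\le K\e$ for every $N$.
}\end{exm}

\begin{exm}{\rm
For type II, the bound $K\e^2M/\log M$ does not extend to all $N$. Take three clusters of two states each. Let the slow rate be 1 from every state of $\M_1$ to every state of $\M_2$, and likewise from $\M_2$ to $\M_3$, with no other slow transitions. Let $r=I_{\M_3}$. Set $\rho=1/\e$ on $\M_1$, $\rho=(0,N)$ on $\M_2$, and $\rho=0$ on $\M_3$, where $N\ge1/\e$.

For $i\in\M_1$ and $t\ge T/2$, Lemma \ref{kernel}(b) and \eqref{volt} give $P_i\le K\e^2$. With probability at least $c\e^2$, the chain reaches $\M_3$ by time $2\e$ without visiting the second state of $\M_2$. Hence $P_i-G_i\ge c\e^2$. For fixed $\e$, however, $\bar H_1\to1$ as $N\to\infty$. It follows that $\sup_NL(\e,N)\ge c\e$.
}\end{exm}

\section{Further Remarks}\label{sec:fur}

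Under (A1) and (A2), the reliability of aggregation for a long platoon can be checked from the slow rates before any differential equation is solved. If $\nu_1\le1$, the aggregated control has excess cost $O(\e)$ for all platoon sizes. Otherwise, the corrected target achieves that bound with the same reduced equations.

Several questions remain open. For type II, we have not determined the exact order when $\e N>c_*$. Our constants depend on the generators, so the results do not cover an environment whose state space grows with the platoon. The proofs use time invariance, and they do not include the transient states treated in \cite{Platoon,YYWZ}. It would also be useful to know whether some reduced Markov model with $l$ states attains the order $\e^2$ for every $\wdh Q$, uniformly in $N$.

\end{document}
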